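# A QUADRATIC INFORMATION FLOOR FOR SOFTMAX HEADS, WITH THE EXACT CURVE AT SMALL AND LARGE DISPERSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a softmax head have rows of diameter $R_\Delta$ and arbitrary biases. Let $D$ be the dispersion of its contexts and $I$ the mutual information between context and class. We prove

$$R_\Delta^2D\ \ge\ 8I+2I^2$$

for any number of classes in any dimension. Neither constant can be increased, even if the other term is deleted. The linear term alone is the main theorem of [1].

We then determine the largest possible value $F(s)$ of $I$ at $R_\Delta^2D=s$, exactly, for all sufficiently small and all sufficiently large $s$. In both ranges the only extremal configurations are regular simplices. They have two vertices when $s$ is small. When $s=2G^2$ is large they have about $e^G/G$ vertices, and

$$F(s)=G-\log G-1+O(e^{-G/2}).$$

On the remaining compact interval we locate $F$ to within one nat.

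## 1. Introduction

**The objects.** A head consists of rows $\delta_1,\dots,\delta_m$ in a real inner-product space $E$ and real biases $b_1,\dots,b_m$. A *configuration* is a head together with a finitely supported law for a context $h\in E$. Put

$$q_h=\operatorname{softmax}\big(\langle\delta_c,h\rangle+b_c\big)_c,\qquad \bar q=\mathbb E\,q_h,\qquad I=\mathbb E\,\mathrm{KL}(q_h\|\bar q),\qquad D=\mathbb E\|h-\mathbb Eh\|^2 .$$

We measure the head by its diameter, its radius and its variance:

$$R_\Delta=\max_{c,c'}\|\delta_c-\delta_{c'}\|,\qquad R=\max_c\|\delta_c\|,\qquad V=\min_{y\in E}\sum_c\bar q_c\|\delta_c-y\|^2 .$$

For $s>0$ define

$$F(s)=\sup\{I:\ R_\Delta\le1,\ D=s\},$$

where $m$ and $E$ are unrestricted. By rescaling, $I\le F(R_\Delta^2D)$, and this is the strongest bound on $I$ that follows from upper bounds on diameter and dispersion.

**The source, and what it leaves open.** Abrahao [2] proved that $D$ is at least proportional to $I$ for two classes, and conjectured the same for $m$ classes. Our source [1] proves the conjecture in the form $F(s)\le s/8$, and shows that $1/8$ cannot be replaced by $0.124$.

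Its example carries about $0.006$ nats, so it tests only the slope of $F$ at the origin. The dispersion needed for a given positive amount of information is left undetermined. Section 9 of [1] also raises the question of what the extremal configurations look like.

**Results.** Theorem 4.1 adds a second term to the floor.

> *Every configuration with $R_\Delta>0$ satisfies $D\ge 8I/R_\Delta^2+I^2/V$.*

Since $V\le R_\Delta^2/2$, this multiplies the floor of [1] by at least $1+I/4$.

Theorem 5.3 gives the exact curve. Let $I_k(s)$ be the information of the regular simplex configuration on $k$ vertices (Definition 5.1). Explicitly,

$$I_k(s)=\frac{g\,e^{g}}{e^g+k-1}-\log\frac{e^g+k-1}{k},\qquad g=\sqrt{\frac{ks}{2(k-1)}} .\tag{1}$$

> *There are absolute constants $0<s_0<s_1$ such that $F(s)=\max_{k\ge2}I_k(s)$ for $s\le s_0$ and for $s\ge s_1$.*

We do not compute $s_0$ and $s_1$, and we do not prove the identity between them. With $s=R_\Delta^2D=2G^2$, the statements compare as follows.

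| statement | bound | range | accuracy |
|---|---|---|---|
| [1, Theorem 4.1] | $s\ge8I$ | all $s$ | sharp as $s\to0$ |
| Theorem 4.1 | $s\ge8I+2I^2$ | all $s$ | sharp as $s\to0$ and as $s\to\infty$ |
| Proposition 5.2 | $I\le G-\log(1+G)$ | all $s$ | within one nat |
| Theorem 5.3 | $I\le\max_kI_k(s)$ | $s\notin(s_0,s_1)$ | attained at every such $s$ |

**The route.** There are four steps.

1. We write the logits, up to terms depending on the class alone or the context alone, as multiples of squared distances. Squared distances to a set of diameter one obey a Poisson-type bound, and this gives the two-term floor.
2. For the exact curve, we compare $q_h$ with a reference law tilted towards large row variance.
3. We replace the likelihood ratio of each context by a two-valued one and keep track of the loss. This settles small $s$.
4. For large $s$ the resulting bound allows a non-integer number of vertices. We show that a nearly optimal head splits into clusters, and counting them removes this last slack.

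## 2. Preliminaries

The symbol $\mathbb E$ averages over contexts, and $\mathbb E_Q$ averages over classes with weights $Q$. Only contexts of positive probability are considered.

Translating the rows does not change $q_h$. A translation of the contexts can be absorbed into the biases, and $(\delta,h)\mapsto(\lambda\delta,h/\lambda)$ preserves the logits. If $R_\Delta=0$ then $I=0$. In the lemmas and proofs we therefore assume

$$\mathbb Eh=0,\qquad 0<R_\Delta\le1 .$$

For any probability vector $Q$,

$$\operatorname{Var}_Q(\delta)=\tfrac12\sum_{c\ne c'}Q_cQ_{c'}\|\delta_c-\delta_{c'}\|^2\le\frac{m-1}{2m}R_\Delta^2 .\tag{2}$$

As in [1], we use the compensation identity [13]: for strictly positive $Q$,

$$I=\mathbb E\,\mathrm{KL}(q_h\|Q)-\mathrm{KL}(\bar q\|Q).\tag{3}$$

The Hellinger metric is given by $\mathsf H^2(P,Q)=\sum_j(\sqrt{P_j}-\sqrt{Q_j})^2$. Its square is jointly convex, does not increase when cells are merged, and is at most $\min\{2,\mathrm{KL}(P\|Q)\}$.

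Raising the logits by $g\ge0$ on a set of mass $p$ gives that set the mass $\hat p=pe^g/(1-p+pe^g)$. The divergence of the new law from the old one is

$$K(p,g)=\hat p\,g-\log(1-p+pe^g).$$

Differentiation gives

$$\partial_gK=g\hat p(1-\hat p),\qquad \partial_pK=\frac{g\hat p(1-\hat p)-(\hat p-p)}{p(1-p)} .\tag{4}$$

Put $\ell(y)=y-\log y-1\ge0$. Since $1-\hat p=(1-p)/(1-p+pe^g)$, for $p<1$ and $g>0$ we have

$$K(p,g)=\ell(g)-\ell(x)-\log(1-p),\qquad x=g(1-\hat p).\tag{5}$$

The letter $C$ denotes positive absolute constants, which may change from line to line.

## 3. The pointwise estimates

Section 4 uses only the first lemma. The other two are for the exact curve.

**Lemma 3.1 (squared distances).** *Let $y\in E$ and $N_c=\|\delta_c-y\|^2$. For every probability vector $P$ and every $\lambda\ge0$,*

$$\log\mathbb E_Pe^{\lambda N}\le(e^\lambda-1)\,\mathbb E_PN .$$

*Proof.* Let $\alpha=\min_c\|\delta_c-y\|$. The triangle inequality gives $\alpha^2\le N\le(\alpha+1)^2$. If $N$ has mean $n$ under some law on the classes, then under that law

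$$\operatorname{Var}N\le(n-\alpha^2)\big((\alpha+1)^2-n\big)=n-\big(n-\alpha(\alpha+1)\big)^2\le n .$$

Apply this to the law proportional to $Pe^{\lambda N}$. The function $\psi(\lambda)=\log\mathbb E_Pe^{\lambda N}$ then satisfies $\psi''\le\psi'$, so $\psi'(\lambda)\le e^\lambda\psi'(0)$. Integrating gives the claim. □

**Lemma 3.2 (a tilted reference law).** *Let $\Theta(y)$ be a positive multiple of $y$ or of $\sqrt y$. There is a strictly positive probability vector $Q$ with the following property. Translate the rows so that $\mathbb E_Q\delta=0$, and put $\beta=(\mathbb E_Q\|\delta\|^2)^{1/2}$ and $\tau=\Theta'(\beta^2)$. Then every context can be written as*

$$h=2\tau a+\nu\mathbf n,$$

*where $a$ is in the convex hull of the rows, $\nu\ge0$, and $\mathbf n$ is a unit vector (or $\mathbf n=0$ if $\nu=0$), in such a way that*

$$q_h=\frac{Qe^{-Z}}{\mathbb E_Qe^{-Z}},\qquad Z=\tau S+\nu U,$$

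$$S_c=\|\delta_c-a\|^2\in[0,1],\qquad U_c=\langle\mathbf n,a-\delta_c\rangle\in[0,1].$$

*Moreover $\|a\|\le1$, and*

$$\|h\|\ge\nu+2\tau\,\mathbb E_QU,\qquad \mathbb E_QS=\|a\|^2+\beta^2,\qquad \mathbb E_QZ=\langle a,h\rangle+\tau(\beta^2-\|a\|^2).\tag{6}$$

*Proof.* Let $q_0=\operatorname{softmax}(b)$, and let $Q$ maximize $\Theta(\operatorname{Var}_Q\delta)-\mathrm{KL}(Q\|q_0)$.

Suppose $Q$ had a zero coordinate, and mix it with $\epsilon q_0$. The second term would gain order $\epsilon\log(1/\epsilon)$. The first term is concave in $Q$ and would lose at most $O(\epsilon)$. So $Q$ is strictly positive and $\beta>0$.

After the translation, stationarity reads $Q_c\propto q_0(c)e^{\tau\|\delta_c\|^2}$. Hence $q_h(c)\propto Q_ce^{v(\delta_c)}$, where $v(y)=\langle y,h\rangle-\tau\|y\|^2$.

Let $a$ maximize $v$ on the convex hull of the rows, and write $\nabla v(a)=h-2\tau a=\nu\mathbf n$. Then $v(a)-v(\delta_c)=\tau S_c+\nu U_c$. Maximality of $a$ gives $U\ge0$. The hull contains $0$ and has diameter at most one, so $S$, $U$ and $\|a\|$ are at most $1$. Finally, (6) follows from $\mathbb E_Q\delta=0$ and $\|h\|\ge\langle h,\mathbf n\rangle$. □

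**Lemma 3.3 (two-point replacement, with a remainder).** *Let $Z\ge0$ be a function of the class. Put $u=\mathbb E_QZ$ and $\pi=\mathbb E_Qe^{-Z}$, and assume that $u$ exceeds a sufficiently large absolute constant. There are unique $p\in[0,1)$ and $g\ge u$ with*

$$(1-p)g=u,\qquad p+(1-p)e^{-g}=\pi .$$

*Define*

$$B(z)=e^{-z}-e^{-g}(1+g-z)\ge0,\qquad \zeta=\pi^{-1}\,\mathbb E_Q\big[\min(Z,1)B(Z)\big].$$

*Then the following hold.*

(i) $\mathrm{KL}(Qe^{-Z}/\pi\,\|\,Q)\le K(p,g)-\zeta/2$.

(ii) $\mathbb E_Q\min(Z,1)\le1-p+2\pi\zeta$.

(iii) *If $1\le M\le g/2$ and $\{Z\le1\}\subseteq A\subseteq\{Z\le M\}$, then*

$$|Q(A)-p|\le4e^M\pi\zeta,\qquad \mathbb E_Q\big(e^{-Z/2}-1_A-e^{-g/2}1_{A^c}\big)^2\le4e^M\pi\zeta .$$

*Proof.* The two equations reduce to $(1-e^{-g})/g=(1-\pi)/u$. The left side decreases to $0$, and $e^{-u}\le\pi<1$. So there is exactly one solution, and it satisfies $g\ge u$.

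The law with mass $p$ at $0$ and mass $1-p$ at $g$ agrees with the law of $Z$ on the functions $1$, $z$ and $e^{-z}$. In particular $\mathbb E_QB(Z)=pB(0)$.

(i) Put $B_1(z)=ze^{-z}-e^{-g}\big(g^2-(g-1)z\big)$. The divergence in (i) equals $-\pi^{-1}\mathbb E_Q[Ze^{-Z}]-\log\pi$, and $K(p,g)$ is the same expression for the two-point law. Therefore

$$\pi\big(K(p,g)-\mathrm{KL}\big)=\mathbb E_QB_1(Z)-pB_1(0)=\mathbb E_Q\Big[B_1(Z)-\frac{B_1(0)}{B(0)}B(Z)\Big].$$

It suffices to show that $(B_1/B)(z)-(B_1/B)(0)\ge\frac12\min(z,1)$ for $z\ne g$.

On $[0,g/2]$ the explicit formulas give $(B_1/B)'=1+O(g^2e^{-g/2})\ge\frac12$. For $z\ge g/2$, use

$$B(z)=\int_g^z(z-y)e^{-y}\,dy,\qquad B_1(z)=\int_g^z(z-y)(y-2)e^{-y}\,dy .$$

These give $(B_1/B)(z)\ge g/2-2\ge1$, whereas $B_1(0)<0$.

(ii) Let $\chi=B/B(0)$. Then $\mathbb E_Q\chi(Z)=p$ and $\chi\le2B$. On $[0,g]$ we have $0\le1-\chi(z)\le2\min(z,1)$. Now average the inequality $1-\min(Z,1)\ge(1-\min(Z,1))\chi(Z)$.

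(iii) On $A$ we have $B(Z)\ge e^{-M}/2$, and both $1-\chi(Z)$ and $(1-e^{-Z/2})^2$ lie in $[0,2\min(Z,1)]$. Off $A$ we have $\min(Z,1)=1$ and $\chi(Z)\le2B(Z)$. There we also use

$$B(z)-(e^{-z/2}-e^{-g/2})^2=2e^{-g}\Big(e^{(g-z)/2}-1-\tfrac{g-z}2\Big)\ge0 .$$

Averaging gives both bounds. □

## 4. The two-term floor

**Theorem 4.1.** *Every configuration with $R_\Delta>0$ satisfies the following.*

(i) *For every $\tau>0$,*

$$I\le\big(\tau-\log(1+\tau)\big)\Big(\frac V{R_\Delta^2}+\frac{R_\Delta^2D}{4\tau^2}\Big).$$

(ii) $D\ge 8I/R_\Delta^2+I^2/V$.

(iii) $R_\Delta^2D\ge8I+\frac{2m}{m-1}I^2\ge8I+2I^2$.

(iv) $R^2D\ge2I+I^2$.

*Proof.* Normalize so that $R_\Delta=1$, $\mathbb Eh=0$ and $\mathbb E_{\bar q}\delta=0$. Put $N_h(c)=\|\delta_c-h/(2\tau)\|^2$ and

$$n_0=\mathbb E\,\mathbb E_{\bar q}N_h=V+\frac D{4\tau^2},\qquad n_1=\mathbb E\,\mathbb E_{q_h}N_h,\qquad L=\mathbb E\,\mathrm{KL}(\bar q\|q_h).$$

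The function $\log(q_h(c)/\bar q_c)$ equals $-\tau N_h(c)$ plus a function of $c$ plus a function of $h$. Multiply it by $q_h(c)-\bar q_c$, sum over $c$, and average over $h$. The last two functions contribute nothing, so

$$I+L=\tau(n_0-n_1).$$

Recall the variational inequality $\mathrm{KL}(P\|P')\ge\mathbb E_Pf-\log\mathbb E_{P'}e^f$. Applied with $f=\lambda N_h$ and combined with Lemma 3.1, it gives

$$L\ge\lambda n_0-(e^\lambda-1)n_1 .$$

Choose $\lambda=\log(1+\tau)$. Then $n_1$ cancels and $I\le(\tau-\log(1+\tau))n_0$. This is (i).

Since $\log(1+\tau)\ge2\tau/(2+\tau)$, part (i) implies $D\ge8I+4\tau I-4\tau^2V$. Here $V>0$, because $\bar q$ is strictly positive. If $I>0$, take $\tau=I/(2V)$ to obtain (ii); if $I=0$, (ii) is trivial.

Part (iii) follows from (2). Part (iv) follows from (ii), because the original rows satisfy $R_\Delta\le2R$ and $V\le R^2$. □

## 5. Sharpness, and the exact curve

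**Definition 5.1 (the witnesses).** The *$k$-simplex configuration* has as its rows the $k$ vertices of a centred regular simplex with unit edges. Its biases are zero, and its contexts are the points $2g\delta_c$, with equal weights.

Here $\|\delta_c\|^2=(k-1)/(2k)$, and $\langle\delta_c,\delta_{c'}\rangle=-1/(2k)$ for $c\ne c'$. Each context therefore puts one logit $g$ above all the others. So $D=2g^2(1-1/k)$ and $I=K(1/k,g)$, which is (1). For fixed $s$ we have $I_k(s)\to0$ as $k\to\infty$, so the maximum over $k$ exists.

By (4), $I_2'(s)=1/\big(8\cosh^2(\sqrt s/2)\big)$. Thus $I_2$ is analytic at $0$, with

$$I_2(s)=\frac s8-\frac{s^2}{64}+O(s^3).\tag{7}$$

**Proposition 5.2 (within one nat).** *For every $s=2G^2$ with $G>0$,*

$$G-\log(1+G)-1\ \le\ \max_kI_k(s)\ \le\ F(s)\ \le\ G-\log(1+G).$$

*If $G\ge2$, then also $\max_kI_k(s)\ge\ell(G)-e^{-G}$.*

*Proof.* For the upper bound, take $\tau=G$ in Theorem 4.1(i) and use (2).

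The lower bound is negative for $G\le2$. For $G\ge2$, put $n=e^G/(G-1)$ and $k=1+\lceil n\rceil$. At $(p,g)=(1/k,G)$, the number $x=G(k-1)/(e^G+k-1)$ in (5) lies in $[1,1+1/n]$. Hence $\ell(x)\le1/(2n^2)\le e^{-G}$, and

$$I_k(s)\ge K(1/k,G)\ge\ell(G)-e^{-G}.$$

It remains to note that $e^{-G}\le1/(1+G)\le\log(1+1/G)$. □

Along the witnesses, $s/I_2(s)\to8$ as $s\to0$, and $s/\max_kI_k(s)^2\to2$ as $s\to\infty$. So neither constant in $8I+2I^2$ can be increased, even with the other term deleted. The witnesses have $R^2=(k-1)/(2k)$, so the same holds in Theorem 4.1(iv).

**Theorem 5.3 (the exact curve).** *There are absolute constants $0<s_0<s_1$ with the following properties.*

(a) *If $0<s\le s_0$, then $F(s)=I_2(s)$.*

(b) *If $s=2G^2\ge s_1$, then*

$$F(s)=\max_{k\ge2}I_k(s)=G-\log G-1+O(e^{-G/2}).$$

*In both ranges, every configuration attaining $F(s)$ is a $k$-simplex configuration, up to the invariances of Section 2 and the merging of classes with equal rows. In* (a), *$k=2$. In* (b), *$k=(1+O(e^{-G/5}))\,e^G/(G-1)$.*

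In both parts of the proof, $Q$ is the law given by Lemma 3.2, and $\mathrm{KL}_h$ abbreviates $\mathrm{KL}(q_h\|Q)$.

### Small dispersion: proof of (a)

Put

$$\omega(s)=2\Big(\frac{\sinh\sqrt s}{\sqrt s}-1\Big)=\frac s3+O(s^2).$$

Apply Lemma 3.2 with $\Theta(y)=\omega(s)y$, so that $\tau=\omega(s)$. Write $t=\|h\|$. We prove that every context satisfies

$$\mathrm{KL}_h\le\Lambda(t):=I_2(s)+I_2'(s)(t^2-s).\tag{8}$$

Averaging (8) and using (3) gives (a). By (7),

$$\Lambda(t)=\frac{s^2}{64}+O(s^3)+\Big(\frac18+O(s)\Big)t^2 .$$

Put $g=\tau+\nu$. Then $0\le Z\le g$. Also $t-2\tau\le\nu\le t$, so $|g-t|\le\tau$. We treat three ranges of $t$. The first fixes a small absolute constant $\epsilon$, and the other two then fix $s_0$.

*The range $s/\epsilon\le t\le\epsilon$.* Here $\tau\le\epsilon t$. In this range $o(1)$ refers to $\epsilon\to0$, uniformly in everything else. Put

$$W=Z/g,\qquad p=1-\mathbb E_QW,\qquad\rho=2p-1,\qquad d=\mathbb E_Q[W(1-W)].$$

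We have $\nu(W-U)=\tau(S-W)$ and $\nu\ge\tau$. Hence $W-U\le\min(W,1-W)\le2W(1-W)$, and (6) gives

$$g\le t+\tau\rho+4\tau d .\tag{9}$$

Move the law of $Z$ along a segment to the law on $\{0,g\}$ with the same mean. At a point of this segment, let $\pi$ be the mean of $e^{-z}$ and let $\pi\bar z$ be the mean of $ze^{-z}$. The divergence is $-\bar z-\log\pi$. Its first variation is the function $f(z)=e^{-z}(\bar z-z-1)/\pi$, and on $[0,g]$

$$f''(z)=e^{-z}(1-z+\bar z)/\pi\ge\tfrac12 .$$

So $f$ lies below its chord by at least $z(g-z)/4$. Integrating along the segment gives $\mathrm{KL}_h\le K(p,g)-g^2d/4$. By (9) and $0\le\partial_gK\le g/4$,

$$\mathrm{KL}_h\le K(p,t+\tau\rho)-g^2d/8 .\tag{10}$$

Now consider $\Xi(\rho)=\Lambda(t)-K\big(\frac{1+\rho}2,t+\tau\rho\big)$ for $\rho\in[-1,1]$. By (7),

$$\Xi(0)=\big(\tfrac1{64}+o(1)\big)(t^2-s)^2 .$$

By (4), $\frac12\partial_pK(\frac12,t)=-\omega(t^2)\,\partial_gK(\frac12,t)$. Therefore

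$$\Xi'(0)=\partial_gK(\tfrac12,t)\big(\omega(t^2)-\omega(s)\big)=\big(\tfrac1{12}+o(1)\big)\,t\,(t^2-s).$$

Finally, $K(p,g)-\frac12p(1-p)g^2$ is $g^3$ times a smooth function. So $\Xi''=(\frac14+o(1))t^2$ throughout $[-1,1]$. With $X=t^2-s$ and $Y=\rho t$, Taylor's theorem gives

$$\Xi(\rho)=\frac{X^2}{64}+\frac{XY}{12}+\frac{Y^2}8+o(1)(X^2+Y^2).$$

The quadratic form is positive definite, because $1/144<1/128$. For small $\epsilon$ this proves (8). Equality requires $t^2=s$, $\rho=0$ and $d=0$.

*The range $t\le s/\epsilon$.* We first show that

$$4\operatorname{Var}_QZ\le t^2+\tau^2 .\tag{11}$$

Let $r=1-2\mathbb E_QU$. By (6), $t\ge g-\tau r\ge0$. If $r\le0$, then $4\operatorname{Var}_QZ\le g^2\le t^2$.

If $r>0$, put $z_0=\frac12\max\{\tau,g(1-r)\}$, which lies in $[\tau/2,g/2]$. Since $0\le Z\le\tau+\nu U$, convexity in $U$ gives

$$(Z-z_0)^2\le\max\{z_0^2,(\tau+\nu U-z_0)^2\}\le(1-U)z_0^2+U(g-z_0)^2 .$$

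Also $0\le2z_0-g(1-r)\le\tau r$. Hence

$$4\operatorname{Var}_QZ\le\tau^2r^2+g^2(1-r^2)=(g-\tau r)^2+\tau^2-(gr-\tau)^2,$$

which proves (11). In this range $g=O(s)$, so

$$\mathrm{KL}_h=\tfrac12\operatorname{Var}_QZ+O(s^3)\le\frac{t^2}8+\frac{s^2}{72}+O(s^3).$$

For small $s$ this is strictly less than $\Lambda(t)$.

*The range $t\ge\epsilon$.* The density $q_h/Q$ has mean one and lies in an interval whose endpoints have ratio $e^g$. Convexity of $y\log y$ gives $\mathrm{KL}_h\le\max_pK(p,g)$.

The function $g^{-2}\max_pK(p,g)$ is continuous and at most $1/g$. By (4) it is strictly less than $1/8$ for each $g>0$. Its supremum over $g\ge\epsilon/2$ is therefore less than $1/8$. Since $g=(1+O(s))t$, inequality (8) is strict for small $s$.

*Equality.* If $I=I_2(s)$, then every context lies in the first range and has $t^2=s$ and $\rho=d=0$. So $Z$ takes the values $0$ and $g$, each with $Q$-mass $\frac12$. Where $Z=0$, the row is $a$. Where $Z=g$, we have $S=U=1$, so the row is $a-\mathbf n$. It follows that $a=\mathbf n/2$ and $h=2ga$. Since $\mathbb Eh=0$, the two possible contexts have equal weights. This is the $2$-simplex configuration. □

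### Large dispersion: proof of (b)

Let $G$ be sufficiently large. From now on $o(1)$ refers to $G\to\infty$, uniformly over configurations. Take a configuration with $D=s=2G^2$ and

$$I\ge\max_kI_k(s)\ge\ell(G)-e^{-G}.\tag{12}$$

We show that it is a simplex configuration.

**Step 1: a bound on the mean of $Z$.** Apply Lemma 3.2 with $\Theta(y)=\frac12\sqrt{sy}$. By (2), $\tau=\sqrt s/(4\beta)\ge G/2$. For each context put

$$T=\frac{\|h\|}{\sqrt2},\qquad w=\frac{T^2-G^2}{2G},\qquad u=\mathbb E_QZ,\qquad\sigma=\mathbb E_QS,\qquad\pi=\mathbb E_Qe^{-Z}.$$

Note that $\mathbb Ew=0$. With $\alpha=\|a\|$, (6) gives

$$u\le\|h\|\alpha+\tau(\beta^2-\alpha^2)=\|h\|\frac{\alpha+\beta}2+\frac{\|h\|-\sqrt s}2(\alpha-\beta)-\tau(\alpha-\beta)^2 .$$

Use $\alpha+\beta\le\sqrt{2\sigma}$, and maximize the last two terms over $\alpha-\beta$. This gives

$$u\le T\sqrt\sigma+\frac{(T-G)^2}{4G}.\tag{13}$$

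By Jensen's inequality and $\sigma\le1$,

$$\mathrm{KL}_h\le-\log\pi\le u\le\bar u,\qquad \bar u:=T+\frac{(T-G)^2}{4G}=G+w-\frac{(T-G)^2}{4G}.\tag{14}$$

**Step 2: almost all contexts are nearly extremal.** Define the deficit

$$\Gamma=\ell(G)+(1-1/G)w-\mathrm{KL}_h .$$

If $|T-G|\ge G^{2/3}$, then (14) gives

$$\Gamma\ge\frac{(T-G)^2}{4G}-\log G-1-\frac wG\ge\frac{(T-G)^2}{5G}\ge1 .$$

Suppose next that $|T-G|<G^{2/3}$ and $\Gamma<G^{2/3}$. By (14), $u=G+O(G^{2/3})$ and $\pi\le e^{-G+O(G^{2/3})}$. Let $p,g,\zeta$ be given by Lemma 3.3, and let $x$ be as in (5). Since $p\le\pi$, we have $g=u+O(e^{-G/2})$. Lemma 3.3(i) and (5) then give

$$\mathrm{KL}_h\le\ell(u)-\ell(x)-\zeta/2+Ce^{-G/2}.$$

Moreover $\ell(u)\le\ell(\bar u)-(\bar u-u)/2$, and

$$\ell(\bar u)\le\ell(G)+(1-1/G)(\bar u-G)+C(T-G)^2/G^2 .$$

Combining these three inequalities,

$$\Gamma\ge\frac{(T-G)^2}{5G}+\frac{\bar u-u}2+\ell(x)+\frac\zeta2-Ce^{-G/2}.\tag{15}$$

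The remaining case is $|T-G|<G^{2/3}\le\Gamma$. In all three cases

$$\Gamma\ge\frac{(T-G)^2}{5G}-Ce^{-G/2}.\tag{16}$$

By (3), $\mathbb E\Gamma+\mathrm{KL}(\bar q\|Q)=\ell(G)-I$. Writing $\Gamma_+=\max(\Gamma,0)$, we deduce from (12) and (16) that

$$I=\ell(G)+O(e^{-G/2}),\qquad \mathbb E\,\Gamma_++\mathrm{KL}(\bar q\|Q)\le Ce^{-G/2}.\tag{17}$$

Put $\eta=e^{-G/10}$. Call a context *good* if $\Gamma\le\eta$, and *bad* otherwise. By (17), bad contexts have total probability at most $C\eta^4$. By (16), each bad context satisfies

$$1+|w|\le C\,\Gamma/\eta .\tag{18}$$

Every good context satisfies (15). Put

$$\theta=\log p,\qquad p_*=(G-1)e^{-G},\qquad\theta_*=\log p_* .$$

The definition of $x$ gives $p/(1-p)=(g/x-1)e^{-g}$. Hence $\theta-\theta_*=O(|x-1|+|g-G|+p)$ for good contexts, and (15) yields

$$(\theta-\theta_*)^2+w^2+\zeta+(\bar u-u)\le CG\big(\Gamma_++e^{-G/2}\big).\tag{19}$$

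In particular, good contexts have $p=(1+o(1))p_*$, $g=G+o(1)$ and $\pi\le2p$.

**Step 3: a concave majorant.** On the box $|\theta-\theta_*|\le G^{-2}$, $|w|\le G^{-2}$, put $T=\sqrt{G^2+2Gw}$ and define

$$\hat g(\theta,w)=\frac{T\sqrt{1-e^\theta}+(T-G)^2/(4G)}{1-e^\theta},\qquad\Phi(\theta,w)=K\big(e^\theta,\hat g(\theta,w)\big).$$

By (19), the box contains the point $(\theta,w)$ of every good context. By (1), $\Phi(-\log k,0)=I_k(s)$ whenever this point lies in the box.

For a good context, $S\le\min(Z,1)$. Lemma 3.3(ii) and (13) therefore give $g\le\hat g+CG\pi\zeta$. Between $g$ and $\hat g$ we have $\partial_gK=1+o(1)$. Since $G\pi=o(1)$, Lemma 3.3(i) implies

$$\mathrm{KL}_h\le\Phi(\theta,w)-\tfrac14\big(\zeta+|g-\hat g|\big).\tag{20}$$

We next compute the Hessian of $\Phi$. On the box $e^\theta=O(Ge^{-G})$. So (5) gives, up to an error $O(e^{-G/2})$ in $C^2$ norm,

$$\Phi=\ell(\bar u(w))-(e^y-1-y),\qquad y=\log\bar u-\log\big(1+e^{\bar u+\theta}\big).$$

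Here $\bar u'=\frac12+\frac G{2T}$ and $\bar u''=-\frac{G^2}{2T^3}$. The function $y$ vanishes at $(\theta_*,0)$, has gradient $(-1,-1)+O(1/G)$, and has bounded second derivatives. In particular $y=O(G^{-2})$.

The second derivative of $\Phi$ in a direction $(\dot\theta,\dot w)$ is therefore

$$-e^y\dot y^2-\frac{\dot w^2}{2G}+O(G^{-2})(\dot\theta^2+\dot w^2)\ \le\ -\frac{\dot\theta^2+\dot w^2}{CG},\tag{21}$$

where $\dot y$ is the derivative of $y$ in that direction. The same formulas show that the Hessian is bounded and that

$$\Phi(\theta_*,0)=\ell(G)+O(e^{-G/2}),\qquad\nabla\Phi(\theta_*,0)=(0,\,1-1/G)+O(e^{-G/2}).\tag{22}$$

**Step 4: counting clusters.** For $|\theta_0-\theta_*|\le G^{-2}$, define

$$\varepsilon_h(\theta_0)=\begin{cases}(\theta-\theta_0)^2+w^2+\zeta+|g-\hat g|,&h\text{ good},\\ 1,&h\text{ bad},\end{cases}$$

$$\mathcal E(\theta_0)=\mathbb E\,\varepsilon_h(\theta_0)+\mathrm{KL}(\bar q\|Q).$$

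For good contexts, $|g-\hat g|\le\bar u-u+Ce^{-G/2}$. So (17) and (19) give

$$\mathcal E(\theta_*)\le C\eta^4 .\tag{23}$$

Write $X\lesssim Y$ for $X\le e^{C\sqrt G}Y$.

**Lemma 5.4.** *There is a positive integer $k$ such that, for every $\theta_0$ as above,*

$$\Big|\,ke^{\theta_0}-1+\mathbb E\big[(\theta-\theta_0)1_{\rm good}\big]\Big|\lesssim\mathcal E(\theta_0).$$

*Proof.* First we show that $\tau\le CG$. This is immediate if $\beta\ge\frac12$. Otherwise take any good context. By (13), $\sigma\ge\frac34$, so $\|a\|^2-\beta^2=\sigma-2\beta^2\ge\frac14$. Then (6) gives $0\le u\le\|h\|-\tau/4$, as required.

Since $\nu\le\|h\|$, every good context now satisfies

$$\tfrac G2\|\delta_c-a\|^2\le Z_c\le CG\|\delta_c-a\| .$$

*The clusters.* For good $h$, call $J_h=\{c:Z_c\le1\}$ its *core*. Let $A_h$ be the union of all cores that meet $J_h$. The rows indexed by $J_h$ lie within $\sqrt{2/G}$ of $a$. Those indexed by $A_h$ therefore lie within $3\sqrt{2/G}$ of $a$, and so $Z\le C\sqrt G$ on $A_h$. Lemma 3.3(iii) gives

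$$|Q(J_h)/p-1|+|Q(A_h)/p-1|\lesssim\zeta .\tag{24}$$

As $\zeta\le3\eta$ by (15), both sets have mass $(1+o(1))p_*$.

If $J_{h'}$ meets $J_h$, their union lies in $A_h$. Their intersection therefore has mass $(1+o(1))p_*$. Two cores that meet a third each cover more than half of it, so they meet each other. Thus meeting is an equivalence relation on cores.

The distinct sets $A_h$ are consequently disjoint. Call them $A_1,\dots,A_k$; this defines $k$, independently of $\theta_0$. Let $A_0$ be the set of remaining classes, and put $Q_j=Q(A_j)$. Give a good context the label $j$ if $A_h=A_j$, and give a bad context the label $0$. Let $P$ be the law of the label. In Hellinger distances below, laws on classes are regarded as laws on the cells $0,\dots,k$.

*The labels have nearly the law $Q$.* Put

$$p_0=e^{\theta_0},\qquad g_0=\hat g(\theta_0,0),\qquad\pi_0=p_0+(1-p_0)e^{-g_0},\qquad r=e^{-g_0}/\pi_0 .$$

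Then $r=o(1)$ and $(1-r)/p_0+r=1/\pi_0$. For a good context with label $j$, compare the functions

$$f_1=\frac{e^{-Z}}\pi,\qquad f_2=\frac{1_{A_j}+e^{-g}1_{A_j^c}}\pi,\qquad f_3=\frac{1-r}{Q_j}1_{A_j}+r .$$

Lemma 3.3(iii) gives $\mathbb E_Q(\sqrt{f_1}-\sqrt{f_2})^2\lesssim\zeta$. Next,

$$|\log(f_2/f_3)|\le C\big(|\theta-\theta_0|+|g-g_0|+|Q_j/p-1|\big)=o(1),$$

and $|g-g_0|\le|g-\hat g|+C(|w|+|\theta-\theta_0|)$. Since $\mathbb E_Qf_3=1$, these bounds and (24) give $\mathbb E_Q(\sqrt{f_2}-\sqrt{f_3})^2\lesssim\varepsilon_h(\theta_0)$.

Let $\mathbf 1_j$ be the point mass at $j$. Passing to cells, we obtain

$$\mathsf H^2\big(q_h,(1-r)\mathbf 1_j+rQ\big)\lesssim\varepsilon_h(\theta_0).$$

For bad contexts this holds trivially, with $j=0$. Average over $h$ by joint convexity, and then use $\mathsf H^2(\bar q,Q)\le\mathrm{KL}(\bar q\|Q)$. The result is $\mathsf H^2\big((1-r)P+rQ,\,Q\big)\lesssim\mathcal E(\theta_0)$. In each cell,

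$$\big|\sqrt{(1-r)P_j+rQ_j}-\sqrt{Q_j}\big|\ge\tfrac{1-r}2\big|\sqrt{P_j}-\sqrt{Q_j}\big| .$$

Hence

$$\mathsf H^2(P,Q)\lesssim\mathcal E(\theta_0).\tag{25}$$

*The count.* Put $\gamma_0=-1$, and $\gamma_j=p_0/Q_j-1$ for $j\ge1$. Then $|\gamma_j|\le1$, and (24) gives $\sum_jP_j\gamma_j^2\lesssim\mathcal E(\theta_0)$.

With $d_j=|\sqrt{P_j}-\sqrt{Q_j}|$ we have $|P_j-Q_j|\le2\sqrt{P_j}\,d_j+d_j^2$. So by (25),

$$\Big|\sum_{j\ge1}\frac{P_jp_0}{Q_j}-kp_0\Big|=\Big|\sum_{j\ge0}(P_j-Q_j)\gamma_j\Big|\le\sum_{j\ge0}P_j\gamma_j^2+2\mathsf H^2(P,Q)\lesssim\mathcal E(\theta_0).$$

For a good context with label $j$, (24) also gives

$$|p_0/Q_j-1+(\theta-\theta_0)|\lesssim\varepsilon_h(\theta_0).$$

Average this over the good contexts, use $P_0\le\mathcal E(\theta_0)$, and combine with the previous display. □

**Step 5: conclusion.** We use Lemma 5.4 twice. First take $\theta_0=\theta_*$. By (23) and Cauchy–Schwarz,

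$$|kp_*-1|\le\sqrt{\mathcal E(\theta_*)}+e^{C\sqrt G}\mathcal E(\theta_*)\le C\eta^2 .$$

This is the asserted estimate for $k$. It also shows that $\theta_k=-\log k$ is within $C\eta^2$ of $\theta_*$. Let $(\xi,\lambda)=\nabla\Phi(\theta_k,0)$. By (22) and the boundedness of the Hessian,

$$|\xi|+|\lambda-(1-1/G)|+|I_k(s)-\ell(G)|\le C\eta^2 .$$

For good contexts, (20) and (21) give

$$\mathrm{KL}_h\le I_k(s)+\lambda w+\xi(\theta-\theta_k)-\frac{\varepsilon_h(\theta_k)}{CG}.$$

For bad contexts, the definition of $\Gamma$ and (18) give

$$\mathrm{KL}_h\le I_k(s)+\lambda w+C\eta^2(1+|w|)-\Gamma\le I_k(s)+\lambda w-\frac\eta2 .$$

Average these bounds, using (3) and $\mathbb Ew=0$:

$$I\le I_k(s)+\xi\,\mathbb E\big[(\theta-\theta_k)1_{\rm good}\big]-\frac\eta2\,\mathcal E(\theta_k).$$

Now take $\theta_0=\theta_k$ in Lemma 5.4. Since $ke^{\theta_k}=1$, the middle term is at most $C\eta^2e^{C\sqrt G}\mathcal E(\theta_k)$. Therefore

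$$I\le I_k(s)-\frac\eta4\,\mathcal E(\theta_k).$$

Together with (12), this forces $I=I_k(s)$ and $\mathcal E(\theta_k)=0$. Hence $F(s)=\max_kI_k(s)$, and (17) gives the expansion of $F$.

*Equality.* Since $\mathcal E(\theta_k)=0$, every context is good and has

$$p=1/k,\qquad T=G,\qquad\zeta=0,\qquad g=G/\sqrt{1-1/k}.$$

From $\zeta=0$ we get $Z\in\{0,g\}$. So the core of $h$ consists exactly of the classes whose row is $a$. There are $k$ distinct cores, each of mass $1/k$, and so the rows take exactly $k$ values.

Next, $u=G\sqrt{1-1/k}$ and $\sigma\le1-1/k$. Every inequality leading to (13) is therefore an equality, and $\sigma=1-1/k$. It follows that $S=1$ off the core and that $h$ is a positive multiple of $a$.

Thus the distinct rows form a centred regular simplex with unit edges, and the contexts are the points $2ga$. Their weights are equal because $\mathbb Eh=0$. □

## 6. Consequences for the source's statements

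**The linear floor has the wrong order at large information.** By Theorem 5.3(b), the least value of $R_\Delta^2D$ that can carry $I$ nats is

$$2\big(I+\log I+1+o(1)\big)^2\qquad(I\to\infty).$$

The floor of [1] is $8I$.

**The source's two-point family is exactly extremal.** Remark 5.3 of [1] reports, numerically, that the ratio $I/(R_\Delta^2D)$ falls short of $1/8$ by about $s/64$ along one family of examples. That family is the $2$-simplex configuration. By Theorem 5.3(a), no head on any number of classes does better at small $s$.

The supremum of the ratio is $1/8$ by (7), and Theorem 4.1 shows that it is never attained. This answers [1, Question 9.1].

**The component and margin bounds gain the same term.** Let $\Pi$ be the orthogonal projection onto the span of the row differences. Replacing $h$ by $\Pi h$ changes no $q_h$, so

$$\mathbb E\|\Pi(h-\mathbb Eh)\|^2\ge\frac{8I}{R_\Delta^2}+\frac{I^2}V .$$

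For two classes this becomes

$$\operatorname{Var}\langle\delta_1-\delta_2,h\rangle\ge8I+\frac{I^2}{\bar q_1\bar q_2}.$$

The first terms on the right are the bounds of [1, Theorem 4.2 and Corollary 4.3].

## 7. Relation to prior work

The problem is due to Abrahao [2]. The diameter normalisation, the linear floor, the two-point example and the use of (3) with a softmax reference come from [1].

The quantity $L$ in Section 4 is the lautum information of Palomar and Verdú [11]. The identity expressing $I+L$ as a difference of mean energies is known for Gibbs channels; see Aminian et al. [4]. Related covariance bounds on capacity appear in [8]. Our proof combines this identity with a lower bound on $L$ that comes from the diameter.

The first variance inequality in Lemma 3.1 is that of Bhatia and Davis [5]. The conclusion of the lemma has the Poisson form familiar from self-bounding functions [6]. Inequality (2) is the computation behind Jung's theorem. The replacement in Lemma 3.3 is an instance of the classical moment theory of Chebyshev systems [9]; we proved it directly because we need the remainder.

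Dong, Durfee and Rogers [7] give the optimal divergence bound $\max_pK(p,g)$ for a log-likelihood ratio of range $g$. We used it in the last range of part (a). Substituted for Hoeffding's lemma in [1], it gives a bound asymptotic to $\sqrt s$ when the centred contexts have constant norm. The true value is asymptotic to $\sqrt{s/2}$.

Regular simplices also arise in neural collapse [12] and in the weak simplex conjecture for Gaussian channels [10]. Alcala et al. [3] find a temperature-dependent choice of simplex sizes among certain spherical codes. Those problems fix the number of classes or codewords, and they optimize a loss or a decoding probability. Here the number of classes, the biases and the context law are all free, and the optimization selects the number of vertices. We know of no earlier statement of Theorem 4.1 or Theorem 5.3.

## 8. Verification

No proof above depends on a numerical computation. Unlike the results of [1], these have not been machine-checked.

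## 9. The frontier

**Question 9.1.** Does $F(s)=\max_kI_k(s)$ hold for $s_0<s<s_1$?

Proposition 5.2 bounds the difference by one nat. The counting argument needs clusters of small mass, so it says nothing about the transition from two vertices to three.

**Question 9.2.** If the head has at most $m$ classes, is the optimal information $\max_{2\le k\le m}I_k(s)$?

By Theorem 5.3 the answer is yes for $s\le s_0$. It is also yes for $s\ge s_1$, provided $m$ is at least an optimal $k$. We have not treated the case of fixed $m$ and large $s$, where $I$ approaches $\log m$.
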